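# Stability of Frame Slotted Aloha with Power-of-Two Frame Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame Slotted Aloha (FSA) is stable up to rate $1/e$ when the frame length equals the backlog, but the RFID standard built on it allows only powers of two. We study the stability region under this restriction, assuming that the backlog is known, frames run to completion, and arbitrarily large powers of two are available. For a receiver that decodes up to $M$ packets per slot, we find the exact rate below which stability is achievable for every arrival distribution. It is $(\ln 2)/2$ for $M=1$, and asymptotically half the unrestricted rate for large $M$. Above it, stability requires the arrivals to have an exponential moment. For $M=1$ and Poisson arrivals, we characterise by large deviations two thresholds $0.358<\Lambda_{\rm e}<0.3607<\Lambda_{\rm r}<0.363$. Below $\Lambda_{\rm e}$, some frame length rule makes the backlog ergodic. Between the thresholds, the best rules are null recurrent. Above $\Lambda_{\rm r}$, every rule is transient. For Poisson arrivals and every $M$, we also show that the stability limit lies strictly between the distribution-free and the unrestricted rates.

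## I. Introduction

### A. Context and Motivation

In FSA, each backlogged packet is sent once per frame in a random slot. Yu and Chen [1] analysed the backlog chain when the frame length $L$ is adapted to the backlog $h$. Their stability condition compares the arrival rate $\Lambda$ with the throughput at load $h/L$, so it involves the arrival distribution only through its mean. With single packet reception (SPR), the best load is $1$ and the condition is $\Lambda<1/e$. They also treated multipacket reception (MPR).

Their motivating application, the EPC C1G2 standard [2], allows only frame lengths $2^Q$. The load then cannot be held fixed, and it sweeps through an interval each time the backlog doubles. We ask what the stability region becomes.

For SPR, two answers suggest themselves. One is the efficiency at the least favourable backlog, $(\ln2)/2\approx0.3466$. The other is an average, such as the efficiency $0.356$ obtained in [3] for reading a large batch of tags. For Poisson arrivals, neither is correct. Above $(\ln2)/2$, every octave of backlog values contains an interval on which all allowed frames have positive drift. The backlog can nevertheless cross these intervals by rare fluctuations, and stability depends on how rare these are.

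### B. Summary of Contributions

All results concern rules that choose a power of two, without upper limit, as a function of the backlog.

- For every reception capacity, we determine the distribution-free stability limit. It cannot be exceeded when the arrivals have no exponential moment.
- For SPR and Poisson arrivals, we determine the best achievable behaviour at all rates except two thresholds. On an open interval of rates, recurrence is achievable and ergodicity is not.
- For Poisson arrivals and every reception capacity, we show that the stability limit lies strictly between the distribution-free and unrestricted limits. Below the unrestricted limit, a simple rule keeps the backlog logarithmic in the number of frames, even where every rule is transient.

### C. Paper Organisation

Section II reviews related work, Section III gives the model, and Section IV states the results. Section V treats general arrivals. Section VI develops two drift criteria for Poisson arrivals, which Sections VII and VIII apply to SPR and MPR. Section IX concludes.

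## II. Related Work

**Stability of FSA.** The closest work is [1], whose model we use. Its notion of stability follows Ghez *et al.* [4]. Its positive results are formulated for a fixed limiting load, which no power-of-two rule has.

**Frame length selection.** Barletta *et al.* [5] proved that $L=h$ minimises the time to read a known batch, and in [3] they evaluated the loss caused by powers of two. Zhu and Yum [6] optimised the reading strategy within the standard. These works have no continuing arrivals. The greedy rule below is the familiar choice of the most efficient power of two.

**Metastability.** Aloha systems have long been known to linger near local equilibria [7], and exit times have been studied by large deviations [8]. A recent study of exponential backoff is [9]. Our path costs are quasi-potentials in the sense of Freidlin and Wentzell [10], and large deviations for occupancy are developed in [11]. Here there are infinitely many equilibria, of geometrically increasing depth, and the frame length is controlled.

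**Unusual stability regions.** MacPhee *et al.* [12] found a thick region of null recurrence in a polling system with randomly regenerated parameters. Chernova *et al.* [13] gave a polling system whose stability depends on a whole distribution. We obtain both effects in a one-dimensional chain, by a different mechanism.

In summary, the stability of FSA and the cost of power-of-two frames have been studied separately. To our knowledge, their combination has not.

## III. System Model

### A. Random access model

Let $X_i$ be the backlog at the start of frame $i$. A *rule* assigns to each backlog $h$ a frame length $L(h)\in\{2,4,8,\dots\}$. Each of the $h$ packets picks a slot uniformly and independently. The packets in a slot succeed if there are at most $M$ of them, so SPR is the case $M=1$. Frames are never aborted. Throughout, $n$ denotes a power of two and $\ell\in2^{\mathbb Z}$.

### B. Traffic model

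The arrivals per slot are independent copies of a variable $A$ with finite mean $\Lambda$ and $P(A=j)>0$ for all $j\ge0$. They join the backlog at the end of the frame. From backlog $h$, the next backlog is
$$X'=h-C+N,$$
where $C$ counts successes and $N$ counts arrivals. We write $P_{h,L}$ for its law when the frame length is $L$. Every rule gives an irreducible aperiodic chain.

Adding a packet never reduces the number of failed packets. Hence, for fixed $L$, $X'$ is stochastically increasing in $h$. For Poisson arrivals it is also stochastically increasing in $\Lambda$. We call both facts *monotonicity*.

### C. Packet success probability

Put $g(j)=j\mathbf 1\{j\le M\}$. Then $C=\sum_{l=1}^L g(B_l)$, where $B_l$ is the occupancy of slot $l$. The limiting throughput at load $x$ is
$$\Phi(x)=\sum_{j=1}^M\frac{e^{-x}x^j}{(j-1)!}.$$
This is $x$ times a gamma survival function, so it is strictly log-concave. Let $\Lambda_*=\Phi(\alpha_*)$ be its maximum, which is the unrestricted stability limit [1].

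There is a unique $a>0$ with $\Phi(a)=\Phi(2a)$. We set
$$\Lambda_{\rm d}=\Phi(a)=\min_{x>0}\max_{\ell}\Phi(x/\ell).$$
For SPR, $a=\ln2$ and $\Lambda_{\rm d}=(\ln 2)/2$. The *greedy rule* takes $h/L\in(a,2a]$, with $L=2$ when $h\le2a$.

**Lemma 1.** *Under $P_{h,L}$:*

1. *$\sup_L|EC/L-\Phi(h/L)|\to0$ as $h\to\infty$.*
2. *$Ee^{\theta(C-EC)}\le e^{LM^2\theta^2/2}$ for all real $\theta$.*
3. *$Ee^{\theta C}\le\exp(Lqe^{\theta M})$ for $\theta\ge0$, where $q=P(B_1\le M)$.*

*Proof.* The law of $B_1$ is within total variation distance $1/L$ of the Poisson law with mean $h/L$ [14]. For each fixed $L$, both terms in item 1 tend to zero. Together these facts give item 1.

The $B_l$ are negatively associated [15]. Thus the expectation of a product of nonnegative functions of distinct $B_l$, all monotone in the same direction, is at most the product of the expectations. For item 2, write $g(j)=\min(j,M)-M\mathbf 1\{j>M\}$. Separate the two parts by Cauchy–Schwarz and apply Hoeffding's lemma to each slot. For item 3, use $g(j)\le M\mathbf 1\{j\le M\}$. ∎

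## IV. Main Results

We address three questions.

- **Q1:** Up to what rate is stability achievable for every arrival distribution?
- **Q2:** What is the stability region for Poisson arrivals?
- **Q3:** How does the backlog behave outside that region?

**Definition 1.** A rule is *ergodic* (or *stable*), *null recurrent* or *transient* if its backlog chain is.

### A. Results for general arrivals

**Theorem 1.** *Let $M\ge1$.*

1. *If $\Lambda<\Lambda_{\rm d}$, the greedy rule is ergodic.*
2. *If $\Lambda>\Lambda_{\rm d}$ and $Ee^{\theta A}=\infty$ for all $\theta>0$, no rule is ergodic. If moreover $\ln P(A\ge t)=o(t)$ as $t\to\infty$, every rule is transient.*

**Remark 1.** This answers Q1. As $M\to\infty$, $\Phi(xM)/M$ tends to $x$ for $x<1$ and to $0$ for $x>1$, while $\Phi\le M$. Hence $\Lambda_*\sim M$, $a\sim M/2$ and $\Lambda_{\rm d}/\Lambda_*\to1/2$.

### B. Results for FSA-SPR

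The following definitions apply to any $M$, with Poisson arrivals and $\Lambda_{\rm d}<\Lambda<\Lambda_*$. Let $u<v$ be the roots of $\Phi=\Lambda$, so that $a<u<v<2a$. Asymptotically, the frame $n$ has negative drift for $h/n\in(u,v)$, and every frame has positive drift for $h/n\in(v/2,u)$.

Put $F_\theta(\zeta)=\sum_{j\ge0}e^{-\theta g(j)}\zeta^j/j!$. For SPR, this is $e^\zeta-(1-e^{-\theta})\zeta$. Define
$$H(x,\theta)=\Lambda(e^\theta-1)+\min_{\zeta>0}\,[\ln F_\theta(\zeta)-x\ln\zeta]+x\ln x-x,$$
$$J^\pm_\ell(x,y)=\sup_{\pm\theta\ge0}\,[\theta(y-x)-\ell H(x/\ell,\theta)],\qquad J^\pm=J_1^\pm .$$
These are the exponential costs of moving from $xn$ to above, or below, $yn$ in one frame of length $\ell n$.

- An *ascent* is a sequence $u=x_0\le\dots\le x_r=v$. Its cost is $\sum_iJ^+(x_{i-1},x_i)$.
- A *descent* is a sequence $u=x_0\ge\dots\ge x_r=v/2$ with frames $\ell_i\in\{\frac12,1\}$. Its cost is $\sum_iJ^-_{\ell_i}(x_{i-1},x_i)$.

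Let $U=U(\Lambda)$ and $D=D(\Lambda)$ be the infimal costs of ascents and descents, respectively.

**Theorem 2.** *Let $M=1$ and let the arrivals be Poisson. The ratio $U/D$ is strictly decreasing on $[0.358,0.363]$. Let $\Lambda_{\rm e}$ and $\Lambda_{\rm r}$ be the suprema of the rates in this interval at which $U>2D$ and $U>D$, respectively. Then*
$$0.358<\Lambda_{\rm e}<0.3607<\Lambda_{\rm r}<0.363,$$
*and the following hold.*

1. *If $\Lambda<\Lambda_{\rm e}$, some rule is ergodic.*
2. *If $\Lambda_{\rm e}<\Lambda<\Lambda_{\rm r}$, no rule is ergodic and some rule is null recurrent.*
3. *If $\Lambda>\Lambda_{\rm r}$, every rule is transient.*

*The greedy rule is ergodic for $\Lambda\le0.358$ and null recurrent at $\Lambda=0.3607$.*

**Remark 2.** The following picture explains the two thresholds, although the proof does not use it. The backlog rests near a level $un$. It moves up one level at a rate of about $e^{-nU}$ and down one level at a rate of about $e^{-nD}$. Recurrence compares these two rates. Ergodicity compares $e^{-nU}$ with the rate $e^{-2nD}$ of returning from the next level, which is twice as deep.

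### C. Results for FSA-MPR

**Theorem 3.** *Let $M\ge1$ and let the arrivals be Poisson.*

1. *There are rates $\Lambda_{\rm d}<\Lambda'<\Lambda''<\Lambda_*$ such that some rule is ergodic for $\Lambda\le\Lambda'$ and every rule is transient for $\Lambda\ge\Lambda''$.*
2. *For every $\Lambda<\Lambda_*$, the rule that takes the least allowed $L$ with $h\le\alpha_*L$ satisfies $X_i=O(\ln i)$ almost surely.*

**Remark 3.** By Theorems 1 and 3, stability depends on more than the mean of $A$, for every $M$. For $\Lambda''\le\Lambda<\Lambda_*$, the backlog tends to infinity under every rule, yet the rule in item 2 has throughput $\Lambda$.

## V. Stability Analysis under General Arrivals

Write $\Delta f(h)=E_{h,L(h)}f(X')-f(h)$. We use the classical drift criteria.

**Lemma 2** ([16, Section 2.2]). *Let $f\ge0$ have finite $\Delta f$. The irreducible aperiodic chain is:*

1. *ergodic if $\Delta f\le-c<0$ outside a finite set;*
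2. *recurrent if $f\to\infty$ and $\Delta f\le0$ outside a finite set;*
3. *transient if $f$ is bounded and strictly increasing, and $\Delta f\ge0$ outside a finite set.*

*Proof of Theorem 1.*

**Step 1: $\Lambda<\Lambda_{\rm d}$.** Under the greedy rule, Lemma 1 gives $EC/L\ge\Lambda_{\rm d}-o(1)$. Apply Lemma 2 with $f(h)=h$.

**Step 2: a barrier for $\Lambda>\Lambda_{\rm d}$.** Choose $s<a<t$ and $\eta>0$ such that $\Phi(x/\ell)\le\Lambda-2\eta$ for all $x\in[s,t]$ and all $\ell$. We have $Ee^{-\theta A}=1-\theta\Lambda+o(\theta)$ as $\theta\downarrow0$. By Lemma 1, there is therefore $\theta>0$ such that $\phi(h)=e^{-\theta h}$ satisfies $E_{h,L}\phi(X')\le\phi(h)$ for all large $n$, all $h\in[sn,tn]$ and all allowed $L$. Monotonicity extends this to
$$E_{h,L}\phi(X')\le\phi(h)+\phi(tn-1)\qquad(h\ge sn).$$

Start from $X_0\ge tn$, and let $\tau$ be the first time the backlog is below $sn$. Then $E\phi(X_{T\wedge\tau})\le(T+1)\phi(tn-1)$. With $c=\theta(t-s)/3$ and $T=\lfloor e^{cn}\rfloor$, it follows that
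$$P(\tau\le T)\le e^{-cn}\qquad\text{for large }n.\tag{1}$$

**Step 3: instability.** By (1), the mean return time to $0$ is at least $P(A\ge tn)\,T/2$. If it is finite, then $P(A\ge tn)=O(e^{-cn})$ along powers of two. Hence $A$ has an exponential moment.

Now suppose that $\ln P(A\ge y)=o(y)$. For large $n$, the probability that none of $T$ frames receives $2tn$ packets in its first slot is at most $e^{-cn}$. So, from $X_0\ge tn$, the backlog reaches $[2tn,\infty)$ before $\tau$ with probability at least $1-2e^{-cn}$. Applying this at $n,2n,4n,\dots$ shows that the backlog avoids $0$ forever with positive probability. ∎

## VI. Drift Criteria under Poisson Arrivals

In this section $M$ is arbitrary and $\Lambda_{\rm d}<\Lambda<\Lambda_*$.

### A. Characterising the backlog Markov chain

Put $\psi(\theta)=e^\theta-1-\theta$, and define
$$m_\ell(x)=x+\ell(\Lambda-\Phi(x/\ell)),\qquad\Gamma(x,\theta)=H(x,\theta)-\theta(\Lambda-\Phi(x)).$$
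Then
$$J_\ell^\pm(x,y)=\sup_{\pm\theta\ge0}[\theta(y-m_\ell(x))-\ell\,\Gamma(x/\ell,\theta)].\tag{2}$$
The costs are convex in $y$ and satisfy $J^\pm_{2\ell}(2x,2y)=2J^\pm_\ell(x,y)$. The next lemma is proved in Appendix A.

**Lemma 3.**

1. *$H(x,\theta)-\Lambda(e^\theta-1)$ is smooth and convex in $\theta$, and $\Lambda\psi(\theta)\le\Gamma(x,\theta)\le\Lambda\psi(\theta)+M^2\theta^2/2$.*
2. *$J^+_\ell$ is nonincreasing in $x$ and nondecreasing in $y$. The reverse holds for $J_\ell^-$.*
3. *For $h\ge1$, $P_{h,L}(X'\ge z)\le3\sqrt h\,e^{-J_L^+(h,z)}$ and $P_{h,L}(X'\le z)\le3\sqrt h\,e^{-J_L^-(h,z)}$.*
4. *Fix $x,y,\ell$. Uniformly in $h\ge xn$, $P_{h,\ell n}(X'>yn)\ge e^{-nJ_\ell^+(x,y)-o(n)}$. If $J^-_\ell(x,\cdot)$ is finite near $y$, then uniformly in $h\le xn$, $P_{h,\ell n}(X'\le yn)\ge e^{-nJ_\ell^-(x,y)-o(n)}$.*

Item 1 has three consequences, all uniform in $x$. The cost $J^\pm(x,m_1(x)\pm w)$ tends to zero as $w\downarrow0$. It is bounded away from zero when $w>0$ is. Finally, $J^+$ is finite and $J_L^+(h,z)\ge z-h-O(L)$.

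A *profile* is a nondecreasing Lipschitz function $W$ on $[0,\infty)$ with $W(2x)=2W(x)$. A *ramp* of height $c$ on $[s,t]$ equals $0$ up to $s$, equals $c$ from $t$ on, and is linear in between. If $\rho$ is a finite sum of ramps inside $[\sigma,2\sigma]$ with total height $\gamma$, then
$$\hat\rho(x)=\sum_{k\in\mathbb Z}2^k\rho(2^{-k}x)$$
is a profile, and $\hat\rho=\gamma+\rho$ on $[\sigma,2\sigma]$.

Our test functions imitate the scale function of a birth–death chain. For a difference $S$ of two profiles, let $f(h)=\sum_{0\le z<h}e^{S(z)}$. Then $\Delta f(h)=\Sigma^+-\Sigma^-$, where
$$\Sigma^+=\sum_{z\ge h}e^{S(z)}P(X'>z),\qquad\Sigma^-=\sum_{0\le z<h}e^{S(z)}P(X'\le z).$$
Both sums are finite, since Poisson variables have all exponential moments.

### B. Stability analysis

Given a profile $W$, call $(x,\ell)$ *safe* if $W(y)-W(x)\le J^+_\ell(x,y)$ for all $y\ge x$.

A descent defines a rule as follows. Take $L=n$ for $h/n\in(u,v]$ and $L=\ell_in$ for $h/n\in(x_i,x_{i-1}]$. Take $L=2$ for the finitely many $h$ at which this gives no allowed length.

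**Lemma 4.** *Let $W$ be a profile that is constant on $[v/2,u]$, with $(x,1)$ safe for all $x\in[u,v]$. Take a descent of cost $d$ in which every $(x_{i-1},\ell_i)$ is safe and every $J^-_{\ell_i}(x_{i-1},\cdot)$ is finite near $x_i$. Its rule is recurrent if $d<W(u)$ and ergodic if $2d<W(u)$. These conclusions also hold at all smaller arrival rates.*

*Proof.* Let $K$ be a Lipschitz constant of $W$. Take $\delta>0$ small and $p<1$ close to $1$. Extend the descent by $x_{-1}=u+\delta$ with $\ell_0=1$, and by $x_{r+1}=(v-\delta)/2$ with $\ell_{r+1}=\frac12$. These frames agree with the rule.

Let $\rho$ be the sum, over $0\le i\le r+1$, of ramps on $[x_i-\delta,x_i]$ of heights
$$c_i=J^-_{\ell_i}(x_{i-1},x_i-\delta)+(3K+1)\delta .$$
Their total $d_\delta$ tends to $d$ as $\delta\to0$. Put $S=pW-\hat\rho$ and $\sigma=(v-3\delta)/2$. Then
$$S(\sigma)=pW(\sigma)-d_\delta,\qquad S\ge pW(\sigma)-2d_\delta\ \text{ on }[\sigma,2\sigma].$$
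We can therefore arrange that $f\to\infty$ when $d<W(u)$, and that $S\ge0$ everywhere when $2d<W(u)$. By Lemma 2, it suffices to prove $\Delta f(h)\le-ce^{S(h)}$ for some $c>0$ and all large $h$.

For large $h$, the pair $(h,L(h))$ is safe. This follows from scaling, Lemma 3(2) and the constancy of $W$ on $[v/2,u]$. Hence $S(z)-S(h)\le pJ_L^+(h,z)$ for $z\ge h$. Also $L=\Theta(h)$, and
$$J_L^+(h,z)\ge\tfrac12J^+_L(h,h)+\tfrac12(z-h-O(L))^+.$$
Lemma 3(3) now gives
$$\Sigma^+\le O(h^{3/2})\exp\{S(h)-\tfrac12(1-p)J_L^+(h,h)\}.\tag{3}$$
Every large $h$ falls, for some $n$, into one of two cases.

**Case 1: $h/n\in(u+\delta,v-\delta]$.** Here $L=n$, and $J_L^+(h,h)$ is at least a positive multiple of $n$. So $\Sigma^+=o(e^{S(h)})$ and $P(X'<h)\to1$. The term $z=h-1$ of $\Sigma^-$ is at least a positive constant times $e^{S(h)}$.

**Case 2: $h/n\in(x_i,x_{i-1}]$ with $0\le i\le r+1$.** Take $z=\lfloor(x_i-\delta)n\rfloor$. Between $z$ and $h$, the function $\hat\rho$ rises by at least $c_in$, while $W$ rises by at most $3K\delta n+O(1)$. By Lemma 3(4), the term of $\Sigma^-$ at $z$ is at least $e^{S(h)+\delta n-o(n)}$. This dominates (3).

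Finally, $f$ is increasing, so lowering $\Lambda$ can only decrease $\Delta f$. ∎

### C. System behaviour in the instability region

**Lemma 5.** *Let $G$ be a profile that is constant on $[u,v]$ and satisfies*
$$G(x)-G(y)\le J_\ell^-(x,y)\qquad\text{for all }0\le y<x\text{ and all }\ell .\tag{4}$$
*If $U<G(u)$, no rule is ergodic. If $2U<G(u)$, every rule is transient. These conclusions also hold at all larger arrival rates.*

*Proof.* Let $K$ be a Lipschitz constant of $G$. Take a nearly optimal ascent, a small $\delta>0$, and $p<1$ close to $1$. Extend the ascent by $x_{-1}=u-\delta$ and $x_{r+1}=v+\delta$.

Let $\rho$ be the sum, over $0\le i\le r+1$, of ramps on $[x_i,x_i+\delta]$ of heights
$$c_i=J^+(x_{i-1},x_i+\delta)+(3K+1)\delta .$$
Their total $U_\delta$ can be made arbitrarily close to $U$. Put $S=\hat\rho-pG$ and $\sigma=u-2\delta$, with $\delta$ small enough that $v+2\delta<2\sigma$. Then
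$$S(\sigma)=U_\delta-pG(\sigma),\qquad S\le2U_\delta-pG(\sigma)\ \text{ on }[\sigma,2\sigma].$$
We can therefore arrange that $S(\sigma)<0$ when $U<G(u)$, and that $f$ is bounded when $2U<G(u)$.

**Step 1: one upward term dominates $\Sigma^-$.** We claim that there is $h_0\ge1$ such that, for all $h\ge h_0$ and all allowed $L$,
$$\Sigma^-\le e^{S(z)}P(X'>z)\tag{5}$$
for some integer $z\ge h$. Moreover, $z\le(v+2\delta)L$ if $h/L\in[u-\delta,v+\delta]$, and $z=h$ otherwise.

By (4) and Lemma 3(2)–(3),
$$\Sigma^-\le3h^{3/2}\exp\{S(h)-(1-p)J_L^-(h,h)\}.\tag{6}$$
We distinguish three cases, using a large constant $R$ fixed in the last one.

*Case 1: $h/L\in[x_{i-1},x_i]$ with $0\le i\le r+1$.* Take $z=\lfloor(x_i+\delta)L\rfloor$. Then $S(z)-S(h)\ge(c_i-3K\delta)L-O(1)$. By Lemma 3(4), the right side of (5) is at least $e^{S(h)+\delta L-o(L)}$. This dominates (6).

*Case 2: $h/L\notin[u-\delta,v+\delta]$ and $h/L\le R$.* Here $\Lambda-\Phi(h/L)$ is bounded below by a positive constant. Thus $J_L^-(h,h)\ge cL\ge ch/R$ for some $c>0$. It follows that $\Sigma^-=o(e^{S(h)})$ and $P(X'>h)\to1$, uniformly in $L$.

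*Case 3: $h/L>R$.* Let $\theta-1$ be a Lipschitz constant of $S$. Put $\epsilon=qe^{\theta M}$, with $q$ as in Lemma 1. By Chebyshev's inequality, $\epsilon\to0$ uniformly as $R\to\infty$. For $j\ge1$, Lemma 1(3) gives
$$P(C-N\ge j)\le e^{-\theta j}E[e^{\theta C};C\ge1]\,Ee^{-\theta N}\le2e^{-\theta j}(e^{\epsilon L}-1)e^{-\Lambda L/2}.$$
Hence $\Sigma^-e^{-S(h)}\le2\sup_L(e^{\epsilon L}-1)e^{-\Lambda L/2}$, which tends to zero as $R\to\infty$. On the other hand, Markov's inequality gives
$$P(X'>h)\ge(1-2Mq/\Lambda)\inf_LP(N\ge\Lambda L/2),$$
and the infimum is positive. So (5) holds with $z=h$ once $R$ is large.

**Step 2: transience.** By (5), $\Delta f\ge0$ on $[h_0,\infty)$ under every rule. If $2U<G(u)$, then $f$ is bounded and Lemma 2 applies.

**Step 3: non-ergodicity.** For large $n$, put $h_n=\lfloor\sigma n\rfloor$ and $f_n(h)=f(\min(h,h_n))$.

Suppose first that $h_0\le h<h_n$. In Case 1 we have $L<n$, hence $L\le n/2$ and $z<h_n$. In the other cases $z=h$. The term in (5) therefore survives the truncation, and $\Delta f_n(h)\ge0$.

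At $h=h_n$, no allowed $L$ falls into Case 1. So (5) gives $E_{h_n,L}f_n(X')\ge f(h_n)-e^{S(h_n)}$ for every $L$. Monotonicity extends this bound to $h>h_n$. Thus $\Delta f_n\ge-e^{S(h_n)}$ throughout $[h_0,\infty)$.

Start at $h_0$, and let $\tau$ be the entrance time to $[0,h_0)$. If the rule is ergodic, then $E\tau<\infty$, and Dynkin's formula gives
$$f(h_0-1)\ge Ef_n(X_\tau)\ge f(h_0)-e^{S(h_n)}E\tau .$$
Since $S(h_n)=nS(\sigma)+O(1)\to-\infty$, this is a contradiction.

Both $f$ and $f_n$ are nondecreasing, so these drift inequalities persist at larger rates. ∎

## VII. Stability Analysis with Single Packet Reception

Throughout this section, $\Phi(x)=xe^{-x}$ and $\Lambda\in[0.358,0.363]$. The map $m_1$ is increasing and fixes $u$ and $v$. The following estimates are proved in Appendix B.

**Lemma 6.** *For $x,x'>0$ and $w\ge0$:*

1. *$J^-(x,m_1(x)-w)\ge0.8w^2$, and $J^+(x,m_1(x)+w)\ge\max\{0.8\min(w,\frac18)^2,\ \frac w2-0.09\}$.*
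2. *If $x\in[\ln2,2\ln2]$ and $w\le0.033$, then $J^\pm(x,m_1(x)\pm w)\le0.95w^2$.*
3. *$\frac12\Gamma(x',\theta)\le\Gamma(x,\theta)$ for $\theta\ge-0.4$.*
4. *Restricting the supremum defining $J^-$ to $\theta\in[-0.4,0]$ does not change $\min(J^-,0.022)$. Consequently, $\min(J_\ell^-(x,\cdot),0.011)$ is $0.4$-Lipschitz for $\ell\in\{\frac12,1\}$.*

*Proof of Theorem 2.*

**Step 1: estimates of $U$ and $D$.** Put $\beta(x)=\Lambda-\max(\Phi(x),\Phi(2x))$ and $\Psi(x)=\Lambda x+(1+x)e^{-x}$. Define
$$A_U=\int_u^v(\Phi-\Lambda)=\Psi(u)-\Psi(v),$$
$$A_D=\int_{v/2}^u\beta=\Psi(u)-\Psi(\ln2)+\tfrac12\big(\Psi(2\ln2)-\Psi(v)\big).$$
These are continuous in $\Lambda$, with $A_U$ decreasing and $A_D$ increasing. The formulas give the following values, with errors below one unit in the last place.

| $\Lambda$ | $u$ | $v$ | $10^3A_U$ | $10^3A_D$ |
|---|---|---|---|---|
| 0.358 | 0.78445 | 1.25182 | 3.068 | 0.849 |
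| 0.3607 | 0.81438 | 1.21189 | 1.898 | 1.343 |
| 0.363 | 0.84536 | 1.17244 | 1.062 | 1.878 |

We claim that
$$2.95A_U\le U\le4A_U,\qquad2.95A_D\le D\le4A_D.\tag{7}$$

For the upper bounds, consider the increasing map $T(x)=x+\Phi(x)-\Lambda$ and put $b=|\Phi-\Lambda|$. On $[\ln2,2\ln2]$ we have $2b\le0.033$ and $\Phi'\ge-0.1$. The step from $x$ to $T(x)$ deviates from $m_1(x)$ by $2b(x)$, so it costs at most $3.8b(x)^2$. The integral of $b$ over that step is at least $0.95b(x)^2$. Each such step therefore costs at most four times the integral.

The two-sided $T$-orbit of $1$ runs from $u$ to $v$. The backward orbit of $\ln2$ gives steps from $u$ down to $\ln 2$ with frame $1$. The forward orbit of $2\ln2$, halved, gives steps from $\ln2$ down to $v/2$ with frame $\frac12$. Truncate these orbits and join them to their limits at vanishing cost. This proves the upper bounds. The resulting descents define the greedy rule.

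For the lower bounds, take $\kappa=0.155$, so that $\Phi'\le\kappa$ on $[\ln2,\infty)$. The identity
$$(z+b)^2-(4-2\kappa)(bz+\kappa z^2/2)=((1-\kappa)z-b)^2$$
shows that $0.8(z+b)^2\ge2.95(bz+\kappa z^2/2)$ for $z,b\ge0$.

An ascent step of size $z$ from $x$ has deviation $z+b(x)$. If this exceeds $\frac18$, the step alone costs at least $0.0125>2.95A_U$. Otherwise it costs at least $2.95\int_x^{x+z}b$.

A descent step of size $z$ with $\ell\in\{\frac12,1\}$ costs at least
$$0.8\,\ell\,(z/\ell+\beta(x))^2\ge2.95\big(\beta(x)z+\kappa z^2/2\big)\ge2.95\int_{x-z}^x\beta,$$
because $\beta'\ge-\kappa$. Summing over steps proves (7). In particular, $U<0.0123$ and $D<0.0076$.

**Step 2: the thresholds.** By Lemma 3(2), clipping a path to a smaller interval does not increase its cost. As $\Lambda$ increases, $J^-_\ell$ increases and $[v/2,u]$ expands. Hence $D$ is nondecreasing.

Raising $\Lambda$ by $\epsilon$ shrinks $[u,v]$ and adds at least $\epsilon\theta$ to $H$ for $\theta\ge0$. For $y\in[u,v]$, the new value of $J^+(x,y)$ is therefore at most
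$$J^+(x,y-\epsilon)\le(1-\epsilon/v)J^+(x,y),$$
by convexity and $J^+(x,0)=0$. Thus $U/D$ is strictly decreasing.

By (7) and the table, $U/D>2.6$ at $0.358$, $\ 1.04<U/D<1.92$ at $0.3607$, and $U/D<0.77$ at $0.363$. The bounds in (7) are continuous in $\Lambda$, so the stated strict inequalities for $\Lambda_{\rm e}$ and $\Lambda_{\rm r}$ follow.

**Step 3: achievability.** For $y\in[u,v]$, let $V^+(y)$ be the infimal cost of an ascent that ends at $y$ instead of $v$. Clipping shows that $V^+$ is nondecreasing. The functions $J^+(x,\cdot)$, $x\in[u,v]$, are convex and locally uniformly bounded. Extending the last step therefore shows that $V^+$ is Lipschitz.

Define a profile by $W=U$ on $[v/2,u]$ and $W=U+V^+$ on $[u,v]$. It satisfies $W(y)\le2Uy/u\le0.032y$.

We first check that $(x,1)$ is safe for $x\in[u,v]$. For $y\le v$, append a step to an ascent ending at $x$. For $v\le y\le2u$, use $W(y)=W(v)$. For $y\ge2u\ge1.568$, Lemma 6(1) and $m_1(x)\le1.252$ give
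$$J^+(x,y)\ge y/2-0.716\ge0.032y.$$
By Lemma 3(2), $(x,1)$ is then safe for $x\in[v/2,u]$ as well.

Next consider a descent step from $x$ to $y$ with frame $\frac12$ and cost below $0.011$.

- If $m_{1/2}(x)\le u$, then (2) and Lemma 6(3) give $J^+_{1/2}(x,\cdot)\ge J^+(u,\cdot)$. The step is safe.
- If $m_{1/2}(x)>u$, then $m_{1/2}(x)>m_1(x)$. For $\theta\in[-0.4,0]$, Lemma 6(3) gives
$$\theta(y-m_1(x))-\Gamma(x,\theta)\le\theta(y-m_{1/2}(x))-\tfrac12\Gamma(2x,\theta)\le J^-_{1/2}(x,y).$$
By Lemma 6(4), $J^-(x,y)\le J^-_{1/2}(x,y)$. We may replace the frame by the safe frame $1$ without increasing the cost.

There are thus safe descents of cost arbitrarily close to $D$. Lemma 6(4) supplies the finiteness required by Lemma 4. That lemma gives a recurrent rule when $U>D$ and an ergodic rule when $U>2D$.

The greedy descents from Step 1 are already safe, because they use frame $\frac12$ only at points $x\le\ln2$, where $m_{1/2}(x)<0.71<u$. Their costs are at most $4A_D+o(1)$. By (7) and the table, the greedy rule is ergodic at $0.358$ and recurrent at $0.3607$.

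**Step 4: the converse.** For $y\in[v/2,u]$, let $V^-(y)$ be the infimal cost of a descent that ends at $y$ instead of $v/2$. It is nonincreasing and at most $D<0.011$. Extending the last step and using Lemma 6(4) shows that it is $0.4$-Lipschitz.

Define a $0.4$-Lipschitz profile by $G=2D-V^-$ on $[v/2,u]$ and $G=2D$ on $[u,v]$. We verify (4). By scaling and Lemma 3(2), we may assume $x\in[v/2,u]$. Put $z=x-y$ and $b=\Lambda-\Phi(x/\ell)\ge0$. Lemma 6(1) gives
$$J^-_\ell(x,y)\ge0.8(z+\ell b)^2/\ell\ge3.2bz.$$
If $\ell\le\frac14$, then $b\ge0.358-\Phi(2.344)>0.13$. If $\ell\ge2$, then $b\ge0.358-\Phi(0.423)>0.08$. There are four cases.

- *$\ell\le\frac14$.* The cost is at least $0.4z\ge G(x)-G(y)$.
- *$\ell\in\{\frac12,1\}$ and $y\ge u/2$.* Append a step from $x$ to $\max(y,v/2)$ to a descent ending at $x$. Since $G$ is constant on $[u/2,v/2]$, this gives (4).
- *$\ell\ge2$ and $y\ge u/2$.* The cost is at least $1.6b^2>0.01>D\ge G(x)-G(y)$.
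- *$\ell\ge\frac12$ and $y<u/2$.* Now $z\ge(v-u)/2>0.16$. The cost is at least $0.8z^2>0.02$ if $\ell\le1$, and at least $3.2bz>0.04$ if $\ell\ge2$. Both exceed $2D\ge G(x)$.

Lemma 5 applies with $G(u)=2D$. No rule is ergodic when $U<2D$, and every rule is transient when $U<D$.

Steps 2–4 prove the theorem on $[0.358,0.363]$. The last sentences of Lemmas 4 and 5 cover all other rates. ∎

## VIII. Stability Analysis with Multipacket Reception

*Proof of Theorem 3.* For $s<t<2s$, let $\rho$ be the ramp of height $t-s$ on $[s,t]$. Its profile $\hat\rho$ is $1$-Lipschitz. It equals $t-s$ on $[t/2,s]$ and $2(t-s)$ on $[t,2s]$.

**Step 1: rates just above $\Lambda_{\rm d}$.** Fix $a<s<t<2a$. There is $\eta>0$ such that $\Phi-\Lambda\ge\eta$ on $[s,t]$ for all $\Lambda$ close to $\Lambda_{\rm d}$. By Lemma 3(1), choose $\theta>0$, independent of these $\Lambda$, with $\Gamma(\cdot,\theta)\le\theta\min(\eta,2s-2a)$.

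Put $W=\theta\hat\rho$, which is constant on $[v/2,u]$. By (2), $J^+(x,y)\ge\theta(y-x)$ for $x\in[s,t]$. For $x\in[t,v]$ we have $m_1(x)\le2a$, so $J^+(x,y)\ge\theta(y-2s)^+$. Hence $(x,1)$ is safe on $[s,v]$, and Lemma 3(2) extends this to $[u,s]$.

As $\Lambda\downarrow\Lambda_{\rm d}$, we have $u-v/2\to0$. The one-step descent with frame $1$ then has vanishing cost, and $J^-(u,\cdot)$ is finite near $v/2$. Since $W(u)=\theta(t-s)$ is fixed, Lemma 4 gives an ergodic rule at some rate $\Lambda'>\Lambda_{\rm d}$ and at all smaller rates.

**Step 2: rates just below $\Lambda_*$.** Fix $s<a<t$ close to $a$. There is $\eta>0$ such that $\Lambda-\Phi(x/\ell)\ge\eta$ for all $x\in[s,t]$, all $\ell$, and all $\Lambda$ close to $\Lambda_*$. In particular, $[s,t]\subset(v/2,u)$.

Choose $\theta>0$, independent of these $\Lambda$, with $\Gamma(\cdot,-\theta)\le\theta\eta$. Then $J^-_\ell(x,y)\ge\theta(x-y)$ for $x\in[s,t]$. By Lemma 3(2) and scaling, $G=\theta\hat\rho$ satisfies (4). It is constant on $[u,v]$.

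As $\Lambda\uparrow\Lambda_*$, we have $U\le J^+(u,v)\to0$, while $G(u)=2\theta(t-s)$ is fixed. Lemma 5 gives the rate $\Lambda''$.

**Step 3: logarithmic growth.** Let $\eta=(\Lambda_*-\Lambda)/2$, so that $\eta<\alpha_*$. By Lemma 1 and monotonicity, there are $\theta,c_1>0$ such that
$$E_{h,L}e^{\theta X'}\le c_1e^{\theta(\alpha_*-\eta)L}\qquad(h\le\alpha_*L).$$
Let $L_i$ be the length of frame $i$. For $n\ge2L_i$, the event $L_{i+1}=n$ requires $X_{i+1}>\alpha_*n/2$. Its conditional probability is therefore at most $c_1e^{-\theta\eta n/2}$.

With $c=\theta\eta/4$, we obtain
$$E[e^{cL_{i+1}}\mid X_i]\le e^{cL_i}+c_1\sum_ne^{-cn}.$$
Hence $Ee^{cL_i}=O(i)$. By Markov's inequality and Borel–Cantelli, almost surely $cL_i\le3\ln i$ for all large $i$. Since $X_i\le\alpha_*L_i$, the claim follows. ∎

## IX. Conclusion

With power-of-two frames, the mean drift no longer determines the stability of FSA. It determines the distribution-free limit $\Lambda_{\rm d}$, and beyond that limit the tails of the arrivals matter. For SPR and Poisson arrivals, the comparisons of $U$ with $2D$ and with $D$ give separate thresholds for ergodicity and recurrence.

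We have not classified the threshold rates themselves. For $M\ge2$, we have not located the Poisson thresholds exactly or proved that they differ. Readers that abort frames or use a transmission probability below one are outside the model.

## Appendix A. Proof of Lemma 3

The multinomial formula gives
$$E_{h,L}e^{\theta(X'-h)}=e^{\Lambda L(e^\theta-1)}\,\frac{h!}{L^h}\,[\zeta^h]F_\theta(\zeta)^L .$$
The coefficient is at most $F_\theta(\zeta)^L\zeta^{-h}$, and $h!\le3\sqrt h\,(h/e)^h$. The expectation is therefore at most $3\sqrt h\,e^{LH(h/L,\theta)}$. Chernoff's bound gives item 3.

Consider the law with weights proportional to $e^{-\theta g(j)}\zeta^j/j!$. Its mean increases from $0$ to $\infty$ in $\zeta$, with positive derivative. The minimiser in $H(x,\theta)$ is the unique $\zeta$ at which this mean is $x$. It is smooth in $\theta$ by the implicit function theorem.

At this minimiser, the coefficient equals $F_\theta(\zeta)^L\zeta^{-h}$ times the probability that $L$ independent samples sum to $h$. If $h=xL+O(1)$, the local limit theorem shows that this probability has order $L^{-1/2}$. Thus
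$$\frac1L\ln E_{h,L}e^{\theta(X'-h)}\longrightarrow H(x,\theta).\tag{8}$$
Removing the arrival term leaves a limit of convex functions. Jensen's inequality and Lemma 1 give the bounds in item 1.

By (8) and monotonicity, $\theta x+H(x,\theta)$ is nondecreasing in $x$ for $\theta\ge0$ and nonincreasing for $\theta\le0$. This gives item 2.

The limit (8) is finite and differentiable for all real $\theta$. By the Gärtner–Ellis theorem [17, Theorem 2.3.6], $X'/L$ satisfies the large deviation principle with rate $\sup_\theta[\theta(y-x)-H(x,\theta)]$. Apply its lower bound to open half-lines, noting that a convex function is continuous wherever it is locally finite. Monotonicity gives the uniformity in item 4. ∎

## Appendix B. Proof of Lemma 6

Taking $\zeta=x$ in $H$ gives
$$\Gamma(x,\theta)\le\Lambda\psi(\theta)+\ln\big(1-\Phi(x)+\Phi(x)e^{-\theta}\big)+\theta\Phi(x).$$
By Hoeffding's lemma, the last two terms sum to at most $\theta^2/8$. For $\theta\ge0$, their second derivative is at most $e^{-1}(1-e^{-1})<0.233$.

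**Item 1.** We have $\psi(\theta)\le\theta^2/2$ for $\theta\le0$ and $\psi(\theta)\le1.071\,\theta^2/2$ for $0\le\theta\le0.2$. Hence $\Gamma\le\frac5{16}\theta^2$ for all $\theta\le0.2$. Also $\Gamma(x,\frac12)<0.09$. In (2), take $\theta=-1.6w$, $\theta=1.6\min(w,\frac18)$ and $\theta=\frac12$, respectively.

**Item 2.** Allow $w$ to have either sign, with $|w|\le0.033$. Let $\pi$ be the Poisson law of mean $x$, and put
$$\nu=\pi+\tfrac w3\,(\tfrac12,-1,\tfrac12,0,0,\dots).$$
This is a probability law of mean $x$, since $\pi_0,\pi_1,\pi_2\ge0.12$. Let $\chi(t)=(1+t)\ln(1+t)-t$. Jensen's inequality with weights $\nu$ gives, for every $\zeta$,
$$\ln F_\theta(\zeta)-x\ln\zeta+x\ln x-x\ge-\theta\nu_1-\sum_j\pi_j\,\chi(\nu_j/\pi_j-1).$$
Also $\Lambda\psi(\theta)\ge\frac23\theta w-\Lambda\chi(2w/(3\Lambda))$.

All arguments of $\chi$ here have modulus below $0.07$, where $\chi(t)\le1.025\,t^2/2$. Adding the two inequalities gives
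$$\theta w-\Gamma(x,\theta)\le\frac{1.025\,w^2}{18}\left[\frac4\Lambda+e^x\Big(\frac14+\frac1x+\frac1{2x^2}\Big)\right].$$
The second term in brackets is convex in $x$ and below $5.47$ at both $\ln2$ and $2\ln2$. The right side is therefore at most $0.95w^2$.

**Item 3.** For $\theta\ge-0.4$ we have $\psi(\theta)\ge0.43\theta^2$, so $\Lambda\psi(\theta)\ge\theta^2/8$. Hence $\frac12\Gamma(x',\theta)\le\Lambda\psi(\theta)\le\Gamma(x,\theta)$.

**Item 4.** Put $\theta_0=-0.4$ and $\phi(\theta)=\theta(y-x)-H(x,\theta)$, which is concave. If $\phi'(\theta_0)>0$, the restriction does not change the supremum. Otherwise, Lemma 3(1) gives
$$\phi(\theta_0)\ge\theta_0\,\partial_\theta H(x,\theta_0)-H(x,\theta_0)\ge\Lambda(1-1.4e^{-0.4})>0.022 .$$
Both suprema then exceed $0.022$. Finally, the restricted supremum is $0.4$-Lipschitz in $y$, and scaling gives the statement for $\ell=\frac12$. ∎
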